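# A Sufficient Statistic for Influence Whose Size Is Set by Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based abstraction summarizes the policies of other agents by an *influence point*, from which a best response can be computed without loss. An influence point has a row for every value of a d-separating set. It can therefore grow exponentially with the horizon even when the agents interact weakly, and it serves only one agent at a time.

We show that d-separation can be replaced by a bound on information. In any finite-horizon factored partially observable stochastic game, a policy can be summarized by $O(\kappa b/\varepsilon^2)$ weighted trajectories. Here $b$ is the number of bits in a joint history, and $\ln\kappa$ is the largest Rényi mutual information between the two sides of the interaction. This statistic determines every agent's value within $\varepsilon$, against every behavior of the other side. Its size in bits is optimal up to a constant factor in the worst case. For two agents linked by noisy channels, the optimal growth rate is exactly the sum of the channel capacities.

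The statistic also yields influence search for general games. Near-optimal joint policies and approximate Nash equilibria can be found in time singly exponential in the horizon whenever $\kappa$ is polynomial.

## 1. Introduction

An agent that plans among others needs a description of what they will do, and it is natural to ask how short that description can be. Consider two drivers who hear each other only over a crackling radio. Each may react to everything heard during the day, so no part of the past can be discarded exactly. Yet little information passes between them, and one expects a short description to be enough.

Oliehoek, Witwicki and Kaelbling (2021), henceforth OWK, give a general description for factored partially observable stochastic games (fPOSGs). Their main theorem states that the influence point determines the best-response value exactly. Its size is governed by a d-separating set, which does not distinguish a weak dependence from a strong one. OWK also leave open how to search over influences in general games, either for optimal joint policies or for Nash equilibria.

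This paper addresses both points with a statistic that we call an *influence sketch*. Its contributions are as follows.

1. It proves that a sketch is sufficient for the values of all agents under all deviations of the other side (Theorem 1). The size is governed by a rank in the lossless case, and by a *coupling* $\kappa$ when an error $\varepsilon$ is allowed.
2. It shows that every influence point can itself be sketched, with a coupling no larger than its number of rows. For weakly coupled problems it constructs a local POMDP with polynomially many states.
3. It gives an influence search for general fPOSGs (Theorem 2).
4. It proves matching lower bounds (Theorem 3).

We assume nothing about mixing, observability or the memory of the agents. The information bound does require $\varepsilon>0$, and the example in Section 3 shows that this is unavoidable.

Section 2 gives background, and Section 3 defines cuts, coupling and sketches. Section 4 proves sufficiency. Sections 5 and 6 apply it to local models and to search, and Section 7 proves the lower bounds. Section 8 discusses related work, and Section 9 concludes.

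## 2. Background

### 2.1 Games and Plans

An fPOSG has $n$ agents, a horizon $H$, and finitely many state factors, actions and observations, all with finite domains. Once policies are fixed, it unrolls into a Bayesian network. The *tables* of this network are the conditional probability tables (CPTs) and the agents' decision rules.

Policies may be stochastic and may depend on the entire action-observation history. We shift and scale rewards so that they are nonnegative and each return $R_i$ is at most 1 on every instantiation. We write $V_i=\mathbf E[R_i]$.

A complete history of an agent is $h=(a^0,o^1,\dots,o^{H-1},a^{H-1})$. The *plan* of a policy assigns to $h$ the product $q(h)$ of the action probabilities along $h$. We use three standard facts (Koller, Megiddo & von Stengel, 1996):

- Plans are exactly the convex combinations of plans of deterministic policies.
- They are described by a linear system of size polynomial in the history tree.
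- A linear function of the plan is maximized by backward induction.

### 2.2 Influence-Based Abstraction

A local-form model selects, for a protagonist $i$, a set of state factors containing everything on which its observations and rewards depend. We call these factors, together with $i$'s actions and observations, *local*. All other variables are *external*.

The influence exerted at a stage is a table $I(u\mid D)$. Here $u$ collects the external influence sources, and $D$ is a part of the local past that d-separates them from the protagonist's history and local state. The influence-augmented local model (IALM) is the POMDP that stores $D$ in its state and draws $u$ from $I(\cdot\mid D)$.

**Theorem (OWK, Theorem 1).** *For every profile $\pi_{-i}$, the optimal value of the IALM equals the best-response value against $\pi_{-i}$.*

### 2.3 Rényi Divergence

For $\alpha>1$, let
$$\mathsf D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_{P>0}P^\alpha Q^{1-\alpha}.$$
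This quantity is nondecreasing in $\alpha$ and does not increase under marginalization. When finite, it tends to the Kullback–Leibler divergence as $\alpha\downarrow1$ (van Erven & Harremoës, 2014).

## 3. Cuts, Coupling and Sketches

### 3.1 Cuts

A cut specifies which part of the game is to be summarized.

**Definition 1 (Cut).** A *cut* divides the agents into *senders* and *receivers*, and specifies:

- a set of *sender tables*, consisting of the senders' decision rules and any chosen CPTs;
- a set of *tracked* returns;
- a *record* $\xi\in\Xi$, which is a set of variables containing every variable that occurs both in a sender table and elsewhere (in another table or a tracked return).

We treat the receivers as one agent who sees all their observations. Its history is $h\in\mathcal H$, and its plans form a polytope $\mathcal Q$. Every decentralized policy of the receivers has a plan in $\mathcal Q$.

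Let $p(\xi)$ be the product of the sender tables, summed over their variables outside the record. Let $W(\xi,h)$ be the product of the remaining CPTs, summed over the remaining variables, and set it to zero if $\xi$ and $h$ conflict. Define $U_i(\xi,h)$ in the same way with an extra factor $R_i$, so that $0\le U_i\le W$. Then
$$
\Pr(\xi,h)=P_q(\xi,h):=p(\xi)W(\xi,h)q(h),
$$
$$
V_i=\sum_h q(h)G_i(h),\qquad G_i(h):=\sum_\xi p(\xi)U_i(\xi,h). \tag{1}
$$
Neither $W$ nor $U_i$ depends on any policy.

A product of tables sums to one over the variables that those tables generate, as one sees by summing in reverse topological order. Consequently,
$$
p(\xi)\le1,\qquad \sum_h q(h)W(\xi,h)\le1. \tag{2}
$$

Two cuts are of particular interest.

- In the **local cut** of a protagonist $i$, all other agents are senders, and only $R_i$ is tracked. The sender tables are those that involve no local variable. The record consists of the external variables that share a table with a local variable. Thus $U_i(\xi,h)$ is computed by one forward pass through the local model.
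- In the **agent cut** of $j$, the only sender tables are $j$'s decision rules. The record is $j$'s history, $p$ is $j$'s plan, and all returns are tracked.

### 3.2 Coupling

**Definition 2 (Coupling and rank).** For $\alpha\in(1,2]$ and fixed sender policies, the *coupling* of a cut is
$$
\kappa_\alpha=\sup_{q\in\mathcal Q}\ \inf_{\mu,\mu'}\ \exp \mathsf D_\alpha(P_q\,\|\,\mu\times\mu'),
$$
where $\mu$ and $\mu'$ are distributions on $\Xi$ and $\mathcal H$. The *rank* $d$ of the cut is the rank of the matrix with rows $\xi$, columns $(i,h)$ and entries $U_i(\xi,h)$.

The minimized divergence is a Rényi mutual information studied by Lapidoth and Pfister (2019). It can be bounded directly from the network.

**Proposition 1.**

(a) *We have $\kappa_\alpha\le\max_q\operatorname{rank}P_q$. In particular, $\kappa_\alpha\le K$ if $\xi$ and $h$ are always conditionally independent given a variable with $K$ values.*

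(b) *Keep only the variables of $\xi$ and $h$ and their ancestors. Divide them into two sides, with $\xi$ on one side and $h$ on the other, so that no decision rule involves both sides. Call $v$ a boundary variable if it has a parent on the opposite side. For each such $v$, with CPT $P_v$, choose a table $\nu_v$ that ignores those parents, and put*
$$c_v=\max_{\text{parent values}}\exp \mathsf D_\alpha(P_v\|\nu_v).$$
*Then $\kappa_\alpha\le\prod_v c_v$.*

(c) *Suppose the tables and additive reward terms split into two groups, one containing $j$'s decision rules and the other containing all other decision rules. Suppose the variables shared by the groups have at most $K$ realizable joint values. Then the agent cut of $j$ has $\kappa_\alpha\le K$ and $d\le(n+1)K$.*

*Proof.* (a) It suffices to treat $\alpha=2$. Take $\mu,\mu'$ to be the marginals of $P_q$. Then $\exp\mathsf D_2$ is the sum of the squared singular values of the matrix $P_q/\sqrt{\mu\mu'}$. Each singular value is at most 1, since $\mathbf E[f(\xi)g(h)]\le\|f\|_{L^2(\mu)}\|g\|_{L^2(\mu')}$. Conditional independence writes $P_q$ as a sum of $K$ matrices of rank at most one.

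(b) Let $P$ be the joint law, and let $Q$ be the law after each $P_v$ is replaced by $\nu_v$. The two sides are independent under $Q$. Summing in reverse topological order gives $\sum P^\alpha Q^{1-\alpha}\le\prod_v c_v^{\alpha-1}$. Now marginalize to $(\xi,h)$.

(c) Let $z$ range over the shared values. Summing out each group separately gives
$$W=\sum_zA(\xi,z)B(z,h),\qquad U_i=\sum_z\big[A_i(\xi,z)B(z,h)+A(\xi,z)B_i(z,h)\big],$$
where $A_i$ and $B_i$ include the reward terms of their groups. Hence $\operatorname{rank}P_q\le K$, and all columns of the $U_i$ lie in the span of the vectors $A(\cdot,z)$ and $A_i(\cdot,z)$. ∎

Part (a) is the sense in which coupling relaxes d-separation. Part (c) covers interaction through a fixed number of events that each occur at most once, for which $K$ is polynomial in $H$. Part (b) covers interaction at every stage.

**Example.** Two agents choose actions in $\{-1,+1\}$. Each observes the other's previous action, correctly with probability $(1+\theta)/2$. The local state of agent 1 is the bit it has just received, except that its final local state copies agent 2's last action exactly. Agent 1 earns 1 if the two last actions agree.

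Let agent 2 play uniformly at random until the last stage, and then play with mean $g(o_2^1,\dots,o_2^{H-1})$. Given the local past, this action has mean $(T_\theta g)(a_1^0,\dots,a_1^{H-2})$, where $T_\theta$ averages over the observation noise. For $\theta>0$, the operator $T_\theta$ is a tensor power of an invertible matrix. This has two consequences.

- For generic $g$, the mean takes $2^{H-1}$ distinct values. Every d-separating set, however compressed, then has at least that many values.
- The values of agent 1's policies determine $g$. Any statistic that preserves them exactly must encode an arbitrary function of $H-1$ bits.

Now take $\theta=H^{-1/2}$. The influence remains substantial. If $g$ is the majority function, then by the central limit theorem agent 1 can steer the mean to about $\pm0.68$. However, uniform tables $\nu_v$ give $c_v=1+\theta^2$ for $\alpha=2$. Therefore $\kappa_2\le e^2$, for every horizon and every policy, in the local cut and in both agent cuts.

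### 3.3 Sketches

**Definition 3 (Influence sketch).** A *sketch* consists of $r$ groups, each with $m$ records $\xi_{lk}$ and weights $w_{lk}\ge0$, where $r$ is odd. It is decoded as
$$
\hat G_i(h)=\operatorname*{median}_{l\le r}\ \frac1m\sum_{k\le m}w_{lk}\,U_i(\xi_{lk},h).
$$

We measure errors in the norm
$$
\|F\|=\max_{i\text{ tracked}}\ \max_{q\in\mathcal Q}\ \sum_h q(h)\,|F_i(h)|.
$$
By (1), the estimate $\hat V_i(q)=\sum_hq(h)\hat G_i(h)$ is within $\|\hat G-G\|$ of $V_i$, for every tracked return and every policy of the receivers.

## 4. Sufficiency of Influence Sketches

Our main result is that a small sketch exists for every choice of sender policies.

**Theorem 1.** *Fix a finite-horizon fPOSG, a cut, and arbitrary sender policies.*

(a) *There is a sketch with at most $\max(1,d)$ records for which $\hat G=G$.*

(b) *For every $\alpha\in(1,2]$ and $\varepsilon\in(0,1]$, there is a sketch with $\|\hat G-G\|\le\varepsilon$ and*
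$$
r\le 8\ln(2n|\mathcal H|)+2,\qquad m=\Big\lceil 2\kappa_\alpha\,(32/\varepsilon)^{\alpha/(\alpha-1)}\Big\rceil .
$$
*Each weighted record belongs to a fixed set of at most $5|\Xi|^3/\varepsilon$ elements. In particular,*
$$
O\!\Big(\frac{\kappa_2}{\varepsilon^2}\,\log(2n|\mathcal H|)\,\log\frac{2|\Xi|}{\varepsilon}\Big)
$$
*bits suffice. Any upper bound on $\kappa_\alpha$ may be used in its place.*

*For the local cut, maximizing $\hat V_i$ gives the exact best-response value and an exact best response in case (a). In case (b), it gives the value within $\varepsilon$ and a policy that loses at most $2\varepsilon$.*

In the example, $O(H/\varepsilon^2)$ records replace a table with at least $2^{H-1}$ rows.

The proof uses importance sampling, and must overcome two obstacles. First, the receivers affect which records are likely, so one sampling distribution must suit all their policies (Section 4.1). Second, they have doubly exponentially many deterministic policies, and can choose one that exploits the sample (Section 4.2).

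Put $\gamma=1-1/\alpha$. The next two lemmas use only the following facts: $\mathcal Q$ is a compact convex set of nonnegative vectors, each $P_q$ is a probability distribution, and $0\le U_i\le W$ for at most $n$ functions $U_i$.

### 4.1 One Sampling Distribution for All Policies

For a strictly positive distribution $\mu$ on $\Xi$, define
$$
\sigma_\mu(h)=\Big(\sum_\xi\big[p(\xi)W(\xi,h)\,\mu(\xi)^{-\gamma}\big]^\alpha\Big)^{1/\alpha}.
$$

**Lemma 1.** *There is a distribution $\mu\ge1/(2|\Xi|)$ such that*
$$\sum_hq(h)\sigma_\mu(h)\le(2\kappa_\alpha)^\gamma\qquad\text{for all }q\in\mathcal Q.$$

*Proof.* Let $F(\mu,q)=\sum_hq(h)\sigma_\mu(h)$, and let $\mathcal M$ be the set of distributions with $\mu\ge1/(2|\Xi|)$. On $\mathcal M\times\mathcal Q$, the function $F$ is continuous and linear in $q$. It is also convex in $\mu$, because $\sigma_\mu(h)$ is the $\ell_\alpha$ norm of a vector of nonnegative convex functions of $\mu$.

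Fix $q$, and take $\mu_0,\mu'$ with $\mathsf D_\alpha(P_q\|\mu_0\times\mu')<\infty$. Let $\mu\in\mathcal M$ be the average of $\mu_0$ and the uniform distribution. Using $\mu\ge\mu_0/2$ and then Hölder's inequality,
$$
\begin{aligned}
F(\mu,q)&\le2^\gamma\sum_h\Big(\sum_\xi P_q(\xi,h)^\alpha\mu_0(\xi)^{1-\alpha}\Big)^{1/\alpha}\\
&\le2^\gamma\Big(\sum_{\xi,h}P_q(\xi,h)^\alpha\big(\m_0(\xi)\mu'(h)\big)^{1-\alpha}\Big)^{1/\alpha}
=\big(2\exp\mathsf D_\alpha(P_q\|\mu_0\times\mu')\big)^\gamma .
\end{aligned}
$$
Thus $\max_q\min_{\mu\in\mathcal M}F\le(2\kappa_\alpha)^\gamma$. The minimax theorem lets us exchange the maximum and the minimum. ∎

### 4.2 Accuracy at Every History

A union bound over policies would be too expensive. We instead control each history at its own scale $\sigma_\mu(h)$. Some of these scales may be very large, but Lemma 1 bounds their total weight under every policy.

**Lemma 2.** *Draw all records independently from the distribution $\mu$ of Lemma 1, with weights $w=p(\xi)/\mu(\xi)$. If $r\ge8\ln(2n|\mathcal H|)$, then with probability at least $1/2$,*
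$$\|\hat G-G\|\le16\,(2\kappa_\alpha/m)^\gamma .$$

*Proof.* Fix $i$ and $h$. The variable $X=wU_i(\xi,h)$ has mean $G_i(h)$ and satisfies $\|X\|_\alpha\le\sigma_\mu(h)$. Hence $\|X-\mathbf EX\|_\alpha\le2\sigma_\mu(h)$.

The inequality of von Bahr and Esseen (1965) states that independent centered variables satisfy $\mathbf E|\sum_kY_k|^\alpha\le2\sum_k\mathbf E|Y_k|^\alpha$ for $1\le\alpha\le2$. A group average $\bar X$ therefore satisfies
$$\mathbf E|\bar X-G_i(h)|\le4\sigma_\mu(h)\,m^{-\gamma}.$$
By Markov's inequality, its error exceeds $16\sigma_\mu(h)m^{-\gamma}$ with probability at most $1/4$.

The median exceeds this error only if at least half of the groups do. By Hoeffding's inequality, that event has probability at most $e^{-r/8}$. A union bound shows that, with probability at least $1/2$,
$$|\hat G_i(h)-G_i(h)|\le16\sigma_\mu(h)m^{-\gamma}\qquad\text{for all }i,h.$$
Multiply by $q(h)$, sum over $h$, and apply Lemma 1. ∎

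### 4.3 Proof of Theorem 1

**Part (a).** By (1), $G$ lies in the cone generated by the rows of a matrix of rank $d$. Carathéodory's theorem for cones writes $G$ as a nonnegative combination of at most $d$ rows. Use these rows as a single group, with weights equal to $m$ times the coefficients. If $G=0$, use one record of weight zero.

**Part (b).** Let $r$ be the least odd integer allowed by Lemma 2. With the stated $m$, that lemma gives a sketch with error at most $\varepsilon/2$.

By (2) and Lemma 1, its weights lie in $[0,2|\Xi|]$. Round them down to multiples of $\varepsilon/(2|\Xi|)$. Each group average, and therefore the median, changes by at most
$$\frac{\varepsilon}{2|\Xi|}\sum_\xi W(\xi,h).$$
By (2), this adds at most $\varepsilon/2$ to the error. There are at most $4|\Xi|^2/\varepsilon+1$ rounded weights, which gives the count of weighted records.

The statements about best responses follow because $|\hat V_i-V_i|\le\|\hat G-G\|$ for every policy. ∎

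## 5. Tractable Influence Representations

### 5.1 Sketching the Influence Point

The same lemmas can be applied inside the IALM, one stage at a time. Suppose that, for every reachable $D$, the influence at a stage is written as
$$
I(u\mid D)=\frac1{Z(D)}\sum_{\xi:\,u(\xi)=u}p(\xi)W(\xi,D),\qquad Z(D)=\sum_\xi p(\xi)W(\xi,D), \tag{3}
$$
where $W$ does not depend on $\pi_{-i}$.

Such a representation always exists: take $\xi=(u,D)$, let $p$ be the table itself, and let $W$ test equality of $D$. When $D$ contains all local variables that share a table with the external past, Bayes' rule gives a more useful one. There $\xi$ is the external past, including the current sources, and $W$ is the product of the shared CPTs.

Draw $D$ from the IALM, and then draw $\xi$ with probability $p(\xi)W(\xi,D)/Z(D)$. Let $\kappa^t$ be the order-two coupling of this pair at stage $t$, maximized over the protagonist's policies. Let $\mathcal D^t$ and $\mathcal U^t$ be the ranges of $D$ and $u$.

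**Corollary 1.** *We have $\kappa^t\le|\mathcal D^t|$. The influence at each stage can be replaced by one decoded from*
$$
O\big(\kappa^tH^2|\mathcal U^t|^2\varepsilon^{-2}\log(2|\mathcal U^t||\mathcal D^t|)\big)
$$
*weighted records, so that the value of every policy in the IALM changes by at most $\varepsilon$. The resulting optimal value is within $\varepsilon$ of the best-response value.*

*Proof.* The first claim follows from the rank bound in Proposition 1(a).

The vectors $q(D)=\Pr^{\pi_i}(D)/Z(D)$, over reachable $D$, form a linear image of the plan polytope. Apply Lemma 2 to the functions $U_u=W\cdot\mathbf 1\{u(\xi)=u\}$, with accuracy $\varepsilon/(H|\mathcal U^t|)$. Normalize $\hat G_\cdot(D)$ to obtain $\hat I(\cdot\mid D)$, choosing any distribution if it vanishes. Then
$$
\tfrac12\|\hat I(\cdot\mid D)-I(\cdot\mid D)\|_1\le\sum_u|\hat G_u(D)-G_u(D)|/Z(D).
$$
Under every policy in the exact IALM, the expectation of this bound is at most $\varepsilon/H$.

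Run the two IALMs together, drawing their sources to agree with the largest possible probability while their pasts agree. The probability that they ever differ is at most $\varepsilon$. Returns lie in $[0,1]$, so values differ by at most $\varepsilon$. The last claim follows from OWK's theorem. ∎

Thus the number of rows in OWK's statistic is replaced, up to polynomial factors, by a quantity that is never larger and can be exponentially smaller.

### 5.2 A Local POMDP of Polynomial Size

When the bound on coupling comes from the CPTs, we can also shrink the state space.

Take the two sides to be the local and the external variables. Define $\nu_v$ and $c_v$ as in Proposition 1(b), with $\alpha=2$, for all $\beta$ boundary variables, and put $c=\prod_vc_v<\infty$. Suppose that every nonzero ratio $P_v/\nu_v$ lies in $[e^{-B},e^B]$. Let $\mathcal X$ be the local state space and $\mathcal L$ the set of local trajectories.

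**Proposition 2.** *There is a POMDP with the protagonist's actions and observations, and with*
$$|\mathcal X|\cdot\operatorname{poly}(c,H,\beta,B,\log|\mathcal L|,1/\varepsilon)$$
*states, in which every policy has its true value up to $6\varepsilon$. With probability at least $1/2$, it is obtained from polynomially many runs of the external part alone.*

*Proof.* Replace every $P_v$ by $\nu_v$. The external trajectory $\xi$ and the local trajectory $\ell$ become independent, with laws $\mu$ and $Q$. Only $Q$ depends on the protagonist's policy. The true law is
$$P=\mu\,Q\,\lambda_{\rm in}\lambda_{\rm out},$$
where $\lambda_{\rm in}$ and $\lambda_{\rm out}$ are the products of $P_v/\nu_v$ over local and external boundary variables, respectively.

For fixed $\xi$, the measure $Q\lambda_{\rm in}$ is the law of the local model when the external variables are replayed from $\xi$. Summing in reverse topological order gives
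$$\sum_\ell Q\lambda_{\rm in}^2\le c\quad\text{for each }\xi,\qquad \mathbf E_P[\lambda_{\rm out}]\le c.$$

Put $L=c/\varepsilon$, and define
$$f=\lambda_{\rm in}\min(\lambda_{\rm out},L),\qquad f'=\min(\lambda_{\rm in},L^2)\min(\lambda_{\rm out},L).$$
Replacing $\lambda_{\rm in}\lambda_{\rm out}$ by $f$ changes the value by at most $P(\lambda_{\rm out}>L)\le\varepsilon$. Moreover, for each $\xi$,
$$\sum_\ell Q\,(f-f')\le L\sum_\ell Q\,\lambda_{\rm in}\mathbf 1\{\lambda_{\rm in}>L^2\}\le c/L=\varepsilon.$$

Draw $m=\lceil L^6\varepsilon^{-2}\ln(4|\mathcal L|)\rceil$ trajectories $\xi_k$ from $\mu$. Since $0\le f'\le L^3$, Hoeffding's inequality shows that, with probability at least $1/2$, the sample mean of $f'(\cdot,\ell)$ is within $\varepsilon$ of its expectation for every $\ell$. On this event, for every policy,
$$\Big|V_i-\frac1m\sum_k\sum_\ell Q(\ell)f(\xi_k,\ell)R_i(\ell)\Big|\le4\varepsilon.$$

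The sum is the value of the following POMDP. It draws a hidden index $k$ uniformly, replays $\xi_k$, and finally pays $R_i\min(\lambda_{\rm out},L)$. Its state holds the stage, $k$, the local state, the accumulated reward, and the accumulated $\ln\lambda_{\rm out}$, which may be $-\infty$.

The payment is $L$-Lipschitz in each of the last two quantities. Round their increments down to multiples of $\varepsilon/(L(H+\beta))$. This costs at most $2\varepsilon$ and leaves polynomially many values. ∎

In the example, $c\le2e^2$. An IALM with exponentially many states is thus replaced by a POMDP with polynomially many, and no inference is needed to construct it.

## 6. Influence Search

The sketch for an agent cut depends on one agent's policy only, and remains valid whatever the others do. Sketches can therefore be chosen separately for the agents and then combined. This is what a general influence search requires.

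Let $2^b$ be the number of joint histories. We assume that each agent has at least two actions, so $b\ge n$. For fixed alphabets, $b=O(nH)$. The *regret* of an agent is its best-response value minus its current value.

We take the entries of the $U_i$ to be rational, with common denominator $\Delta$. They can be computed from the network in time singly exponential in its unrolled description, and $\log\Delta$ is polynomial in that description. The running times below omit this preprocessing and factors polynomial in the bit lengths.

**Theorem 2.**

(a) *Suppose we are given a bound $\kappa$ on the order-two coupling of every agent cut, valid for every sender policy. In time*
$$\exp O\big(\kappa\,n^2b^2\varepsilon^{-2}\log(2n/\varepsilon)\big),$$
*one can construct and evaluate a list of joint policies with the following property. For every joint policy, some listed policy matches all its values within $\varepsilon/2$ and all its regrets within $\varepsilon$. The list therefore contains an $\varepsilon$-Nash equilibrium near every equilibrium value vector. In a cooperative game it contains an $\varepsilon$-optimal joint policy.*

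(b) *Let $d_j$ be the rank of $j$'s agent cut. In time $(\Delta+1)^{\sum_jd_j}2^{O(b)}$, one can construct a finite game, with at most $(\Delta+1)^{d_j}$ strategies for agent $j$, whose mixed extension has exactly the same value vectors and equilibrium value vectors. In a cooperative game this gives an exactly optimal joint policy.*

*Proof.* (a) Put $\delta=\varepsilon/(4n)$. For each $j$, enumerate all rounded sketches with the parameters of Theorem 1(b), taking $\alpha=2$ and accuracy $\delta$. For each decoded $\hat G$, test whether $j$ has a plan $p$ with
$$\|G^p-\hat G\|\le\delta, \tag{4}$$
where $G^p$ is given by (1). If so, keep one such plan.

The test is a linear program of size $2^{O(b)}$. Introduce variables $e_i(h)\ge\pm(G_i^p(h)-\hat G_i(h))$, and a variable $v_i(g)$ for each decision point $g$ of the receivers. For every action $a$, require
$$v_i(g)\ge\sum_ov_i(g,a,o),$$
or $v_i(g)\ge e_i(g,a)$ at the last stage. Finally, require $v_i\le\delta$ at the root. By backward induction, these constraints express (4).

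By Theorem 1, every plan $p$ satisfies (4) for some enumerated sketch. The plan $\tilde p$ kept for that sketch has $\|G^p-G^{\tilde p}\|\le2\delta$. Replacing $p$ by $\tilde p$ thus changes every agent's value by at most $2\delta$, regardless of the other policies.

Replace the agents' policies one at a time. Each value changes by at most $2n\delta=\varepsilon/2$. The same holds for the value of each unilateral deviation, so regrets change by at most $\varepsilon$.

Each sketch has $O(\kappa n^2b/\varepsilon^2)$ records. Specifying one weighted record for every agent takes $O(b+n\log(2n/\varepsilon))$ bits. This bounds the number of profiles as claimed. The values and regrets of each profile are computed in time $2^{O(b)}$.

(b) Choose $d_j$ columns that span the column space of $j$'s matrix. Their entries in $G^p$ determine all of $G^p$. For a deterministic policy, each entry is a multiple of $1/\Delta$. It also lies in $[0,1]$, by (1) with a deterministic receiver plan having $q(h)=1$.

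Enumerate the $(\Delta+1)^{d_j}$ possible vectors, and use linear programming to keep one plan for each feasible vector. Every deterministic policy has the same $G$ as a kept plan. Hence every policy has the same $G$ as a mixture of kept plans, and every such mixture is a plan. Policies with the same $G$ can be exchanged without altering any value or regret. Finally, a common payoff is maximized at a pure profile of the finite game. ∎

Part (a) allows concurrent effects, cyclic influence and arbitrary rewards. In the example it runs in time $\exp O(H^2)$ for fixed $\varepsilon$, whereas each agent has doubly exponentially many deterministic policies.

## 7. Limits on Sufficient Statistics

Call a function of $\pi_2$ an *$\varepsilon$-sufficient statistic* if it determines $V_1(\pi_1,\pi_2)$ within $\varepsilon$ for every $\pi_1$. The lower bounds in (a) and (b) below apply to all such statistics, whatever their form.

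**Theorem 3.**

(a) *Let $N$ be sufficiently large, $1\le K\le N$, and $N^{-1/8}\le\varepsilon\le1/6$. There is a two-agent game with $\kappa_2\le K$ and at most $N^3$ histories per agent in which every $\varepsilon$-sufficient statistic needs $\Omega(K\varepsilon^{-2}\log^2N)$ bits. This matches Theorem 1(b) up to a constant factor.*

(b) *Let two agents observe each other's previous actions through fixed, independent, discrete memoryless channels with capacities $C_1$ and $C_2$ nats. Let each have actions labeled $0$ and $1$, and let agent 1 earn 1 when the last actions are both $0$ or both $1$. For fixed $\varepsilon\in(0,1/8)$, the least number of bits in an $\varepsilon$-sufficient statistic is*
$$\exp\big((C_1+C_2)H+o(H)\big).$$

(c) *Under the exponential time hypothesis (ETH), there is a constant $\varepsilon>0$ with the following property. For no $\eta>0$ can the optimal value of two-agent cooperative games be approximated within $\varepsilon$ in time $\exp(\kappa^{1-\eta}b^{O(1)})$.*

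Two policies need different statistics if their values against some $\pi_1$ differ by more than $2\varepsilon$. We prove the lower bounds in (a) and (b) by constructing many such policies.

*Proof of (a).* The game has two stages and $N$ actions per agent. Agent 2 observes $k$, the first action of agent 1 modulo $K$. Agent 1 observes nothing, and receives $A(a_2^1,a_1^1)$ for a binary $N\times N$ matrix $A$. The histories are independent given $k$, so $\kappa_2\le K$.

Put $m=\lfloor\ln N/(144\varepsilon^2)\rfloor$. For large $N$, we have $\varepsilon m\ge1$ and $m\le N^{1/4}\ln N$. Choose $m$ disjoint blocks of $M=\lfloor N/m\rfloor\ge\sqrt N$ rows. A *word* selects one row from each block.

At most $2^mM^{m/2}$ words lie within Hamming distance $m/2$ of a given word. Greedy selection therefore gives a set $\mathcal C$ of words at pairwise distance greater than $m/2$, with
$$|\mathcal C|\ge(\sqrt M/2)^m\ge N^{m/8}.$$

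Draw the entries of $A$ independently and uniformly. For two words at distance $s$, the difference of their sums in a column is distributed as $\operatorname{Bin}(2s,\frac12)-s$. Put $t=\lfloor2\varepsilon m\rfloor+1\le3\varepsilon m\le s$. The standard bound
$$\binom{u}{v}2^{-u}\ge\frac{e^{-u\,\mathrm{KL}(v/u\,\|\,1/2)}}{u+1}$$
(Cover & Thomas, 2006), together with $\mathrm{KL}(\frac12+x\|\frac12)\le4x^2$, shows that this difference equals $t$ with probability at least
$$\frac{e^{-2t^2/s}}{2s+1}\ge\frac{e^{-36\varepsilon^2m}}{3m}\ge\frac{N^{-1/4}}{3m}.$$
Columns are independent. The probability that some pair of words has no such column is at most $N^{2m}\exp(-N^{3/4}/(3m))<1$. Fix a matrix for which every pair has one.

For each $k$, let agent 2 choose a word of $\mathcal C$ and play uniformly among its rows. Any two of these $|\mathcal C|^K$ policies differ at some $k$. By selecting that $k$ and a separating column, agent 1 obtains values that differ by $t/m>2\varepsilon$. Thus $K\log_2|\mathcal C|=\Omega(K\varepsilon^{-2}\log^2N)$ bits are needed. ∎

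*Proof of (b).* We use two standard results (Cover & Thomas, 2006). The capacity of a channel equals $\min_\nu\max_a\mathrm{KL}(P(\cdot\mid a)\|\nu)$. At every rate below capacity, there are codes whose maximal decoding error tends to zero.

For the upper bound, use the minimizing distributions $\nu$ in Proposition 1(b). Given $\eta>0$, a fixed $\alpha$ sufficiently close to 1 gives $\ln\kappa_\alpha\le(C_1+C_2+\eta)H$. Theorem 1 then gives a statistic of $O_{\alpha,\varepsilon}(\kappa_\alpha H^2)$ bits.

For the lower bound, fix $\zeta>0$ with $1/4-4\zeta>2\varepsilon$. Choose codes of length $H-1$ and maximal error $\zeta$, in which agents 1 and 2 have $M_1$ and $M_2$ messages, and
$$M_1M_2=\exp\big((C_1+C_2)H-o(H)\big).$$
For a function $f:[M_1]\times[M_2]\to\{0,1\}$, define a policy $\pi_f$ as follows. Agent 2 sends a uniform message $y$, decodes agent 1's message as $\hat x$, and finally plays $f(\hat x,y)$.

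Suppose $f$ and $f'$ differ on at least a quarter of their entries. Then they do so in some row $x$. Let agent 1 send $x$, decode $\hat y$, and play $f(x,\hat y)$. Its value is at least $1-2\zeta$ against $\pi_f$, and at most $3/4+2\zeta$ against $\pi_{f'}$. The difference exceeds $2\varepsilon$.

By Hoeffding's inequality and greedy selection, there are at least $e^{M_1M_2/8}$ functions that differ pairwise in this way. Hence $\Omega(M_1M_2)$ bits are needed. ∎

*Proof of (c).* We use the following consequence of sparsification (Impagliazzo, Paturi & Zane, 2001) and the quasilinear PCP theorem (Dinur, 2007). Under ETH, there is an $\varepsilon_0>0$ such that satisfiable 3CNF formulas with $M$ clauses cannot be distinguished from those at most $(1-\varepsilon_0)$-satisfiable in time $2^{O(M^{1-\eta})}$, for any $\eta>0$.

Show agent 1 a uniform clause, and show agent 2 a uniform variable of that clause. They earn 1 if agent 1 gives a satisfying assignment to the clause that agrees with agent 2's value for the variable. The optimal value is 1 in the first case and at most $1-\varepsilon_0/3$ in the second.

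Each agent has $O(M)$ histories. Hence $b=O(\log M)$, and $\kappa=O(M)$ by Proposition 1(a). An algorithm as in the statement, with $\varepsilon=\varepsilon_0/7$, would therefore contradict ETH. ∎

For the example with fixed small $\theta$, part (b) gives the exact growth rate, which is $\theta^2+O(\theta^4)$. The growth rate of the influence point is at least $\ln2$ for every $\theta>0$.

## 8. Related Work

### 8.1 Approximate Influence

The closest work is that of Congeduti, Mey and Oliehoek (2021). For locally observable models, they bound the value loss by the largest error in any row of an approximate influence point. Their sample-based bound requires data for every row, and they do not show that a small accurate representation exists. Corollary 1 provides such a guarantee in terms of coupling, and allows partial observability.

Suau et al. (2022) justify finite windows for finite-memory agents under a conditional independence assumption. We restrict neither side's memory. Allen and Zilberstein (2007) proposed mutual information as an empirical predictor of the difficulty of decentralized problems. Our results support that intuition, with a different information measure.

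### 8.2 Search and Subsampling in Games

Influence search was developed for special model classes by Becker et al. (2003), Petrik and Zilberstein (2009), and Witwicki and Durfee (2010). Our lossless statements use the familiar idea of reducing to the rank of the interaction, which appears in Petrik and Zilberstein and in Lipton, Markakis and Mehta (2003).

Sampling a strategy and enumerating the possible samples goes back to Althöfer (1994) and Lipton et al. Related algorithms exist for two-prover games with independent questions (Aaronson, Impagliazzo & Moshkovitz, 2014), Bayesian games with uniform types (Austrin, Braverman & Chlamtáč, 2013), and dense constraint problems (Manurangsi & Raghavendra, 2017). In those settings, the distribution of the players' information is fixed. Here the agents control it and can signal to each other at every stage.

### 8.3 Information and Estimation

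That the logarithm of the necessary sample size is a channel capacity is the content of channel resolvability (Han & Verdú, 1993). Theorem 3(b) with only one informative channel is essentially that phenomenon, and Theorem 1 can be read as an interactive version. The lower bound in Theorem 3(b) adapts the use of common randomness by Ahlswede and Dueck (1989).

Reweighting trajectories to evaluate many policies is due to Kearns, Mansour and Ng (2000), among others. Their guarantees depend on the complexity of the policy class. Lemma 2 uses the median-of-means estimator for moments between one and two, as in Bubeck, Cesa-Bianchi and Lugosi (2013).

## 9. Conclusion, Discussion and Future Work

We have bounded the size of a sufficient statistic for influence by the information that crosses a cut. The bound is tight in the worst case, and has the exact exponential rate for every pair of independent memoryless channels. Because the statistic preserves all agents' values under deviations, it supports joint planning and equilibrium computation as well as best responses.

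The results have clear limits. When agents exchange information at a constant rate, the coupling is exponential in the horizon, and Theorem 3 shows that an exponential size can then be necessary. The search remains exponential even at constant coupling. Finding the distribution of Lemma 1 may also be expensive, although Proposition 2 needs only simulation.

Two questions remain. Can a local POMDP of polynomial size be constructed from a bound on $\kappa_2$ alone? Can the search be made polynomial in the number of agents on networks of bounded treewidth, with coupling as its other parameter?
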